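\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oy}{\overline{y}}
\newcommand{\yopt}{y_0^{opt}}

\begin{document}

\title{Drift-Plus-Penalty without Second Moments:\\
An Optimality Criterion and Sharp Convergence Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the drift-plus-penalty algorithm for time average optimization when the constrained processes can have infinite variance. With finite variance, the algorithm is near optimal on every feasible problem, and a Lagrange multiplier gives it a convergence time of $O(1/\epsilon^2)$. Both facts are shown to fail with infinite variance. In a problem with two constraints and a Lagrange multiplier, the average cost converges to its worst possible value for every choice of the algorithm parameter. What matters instead is continuity of the optimal value in the constraint levels. For a given region of achievable averages, continuity is necessary and sufficient for asymptotic optimality under all inputs with a finite mean. If a multiplier exists, the tail exponent is $\alpha\in(1,2)$, and the optimal value has H\"older exponent $\theta$, then the convergence time is $O(1/\epsilon^{2+\kappa})$ with $\kappa=(2-\alpha)/(\theta(\alpha-1))$. This exponent is tight for every $\alpha$ and $\theta$. No Slater condition is used.
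\end{abstract}

\section{Introduction}

Let $K$ be a positive integer, and let time be divided into slots $t\in\{0,1,2,\ldots\}$. A system is driven by independent and identically distributed (i.i.d.) events $\omega(t)$. After seeing $\omega(t)$, a controller selects a vector $y(t)=(y_0(t),\ldots,y_K(t))$ from a set $\cY(\omega(t))\subseteq\R^{K+1}$. Write $y=(y_0,g)$, where $y_0$ is a cost and $g=(y_1,\ldots,y_K)$. For $t>0$ put $\oy(t)=\frac1t\sum_{s=0}^{t-1}\E[y(s)]$. The problem is:
\begin{align}
\mbox{Minimize:}\quad & \limsup_{t\to\infty}\oy_0(t) \label{eq:p1}\\
\mbox{Subject to:}\quad & \limsup_{t\to\infty}\oy_k(t)\le 0\quad\forall k\in\{1,\ldots,K\} \label{eq:p2}\\
& y(t)\in\cY(\omega(t))\quad\forall t \label{eq:p3}
\end{align}
Nonzero constraint levels can be absorbed into the $y_k$. The problem is taken to be feasible throughout, and $\yopt$ denotes its optimal value.

The \emph{drift-plus-penalty} algorithm \cite{book} has a parameter $V>0$ and a vector of virtual queues $Q(t)$, with $Q(0)=0$. On slot $t$ it selects $y(t)\in\cY(\omega(t))$ to minimize $Vy_0(t)+Q(t)\cdot g(t)$, and then sets:
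\begin{equation}\label{eq:queue}
Q_k(t+1)=\max[Q_k(t)+y_k(t),0]\quad\forall k\in\{1,\ldots,K\}
\end{equation}
Call the algorithm \emph{asymptotically optimal} if \eqref{eq:p2} holds for every $V$ and $\limsup_{V\to\infty}\limsup_{t\to\infty}\oy_0(t)\le\yopt$. Following \cite{simple}, an \emph{$O(\epsilon)$ approximation with convergence time $T$} means that $\oy_0(t)\le\yopt+O(\epsilon)$ and $\oy_k(t)\le O(\epsilon)$ for all $k\ge1$ and all $t\ge T$.

Suppose $g(t)$ has bounded second moments. Then $\oy_0(t)\le\yopt+B/V$ for all $t>0$, where $B$ is determined by those moments \cite{book}. Neely \cite{simple} shows that the convergence time is $O(1/\epsilon^2)$ as soon as a Lagrange multiplier exists. That result removes the \emph{Slater condition}, which asks for a policy that meets all constraints with positive slack.

Without a Slater condition, the queues can grow without bound. They then carry the memory of input fluctuations over longer and longer periods. This suggests a question: Once the Slater condition is removed, is the second moment assumption a convenience of the proof, or does the algorithm need it? If it is needed, on which problems?

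\subsection{Contributions of the current paper}

Let $p(u)$ be the optimal value when the zeros in \eqref{eq:p2} are replaced by the components of $u\in\R^K$, and let $\cD$ be the set of $u$ for which that problem is feasible. Define the \emph{jump} of $p$ at the origin by:
\begin{equation}\label{eq:jump}
\Gamma=\lim_{r\downarrow0}\ \sup\{p(u)-p(0):u\in\cD,\ \norm u\le r\}
\end{equation}
The function $p$ is lower semicontinuous, so $\Gamma=0$ exactly when $p$ is continuous at $0$ as a function on $\cD$. The results are as follows.

\begin{itemize}
\item With only first moments, the algorithm meets the constraints, and its excess cost as $V\to\infty$ is at most $\Gamma$, uniformly in time (Theorem \ref{thm:main}). For every region of achievable averages, some input forces an excess of at least $\Gamma$ for all $V$ (Theorem \ref{thm:necessary}). Hence continuity is the exact criterion for asymptotic optimality under all integrable inputs.

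\item A Lagrange multiplier cannot replace continuity. There is a problem with costs in $\{0,1\}$, optimal value $0$, and multiplier $0$, in which \emph{every} symmetric integrable input with infinite variance gives $\oy_0(t)\to1$ for \emph{every} $V$ (Theorem \ref{thm:fail}). Thus, the second moment in \cite{simple} cannot be lowered at all.

\item Suppose a multiplier exists, the tails decay like $x^{-\alpha}$ with $1<\alpha<2$, and $p(u)-p(0)\le O(\norm u^\theta)$ with $0<\theta\le1$. Then the convergence time is:
\begin{equation}\label{eq:kappa}
O(1/\epsilon^{2+\kappa}),\qquad \kappa=\frac{2-\alpha}{\theta(\alpha-1)}
\end{equation}
No tuning of $V$ improves the exponent (Theorems \ref{thm:time} and \ref{thm:tight}). As $\alpha\to2$, the dependence on $\theta$ disappears and the exponent of \cite{simple} is recovered.
\end{itemize}
For comparison, Section \ref{sec:power} shows that changing the queue weights removes the dependence on $\theta$ when a finite moment of order $\alpha>1$ is known to exist.

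\subsection{Applications}

Infinite variance is a common model for bursty network traffic \cite{markakis}. Consider power minimization in a wireless downlink \cite{energy}, so that $y_0(t)$ is total power and $y_k(t)$ is the arrivals minus the offered service for user $k$. If there are finitely many channel states and power options, then $p$ is piecewise linear. Theorem \ref{thm:main} gives asymptotic optimality for all arrival distributions whose means are in the capacity region, including its boundary. For tail exponent $\alpha$, \eqref{eq:kappa} applies with $\theta=1$ and equals $O(1/\epsilon^{\alpha/(\alpha-1)})$.

The situation changes when the operating point is on a curved boundary of $\cD$. The failure in Section \ref{sec:server} occurs for a server with a fixed cost for being on and a quadratic energy use, when background load takes up all of the rate and energy budgets on average.

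\subsection{Prior work}

The analyses of drift-plus-penalty in \cite{book,simple,energy} bound the drift of $\norm{Q(t)}^2$ and use at least two moments. Recent work in \cite{yll} removes both the Slater and the multiplier assumptions in constrained online convex optimization. It uses a different algorithm and bounded constraint functions.

Work in \cite{markakis} studies delay under max-weight scheduling with heavy-tailed traffic, and analyzes weights that are powers of the queue lengths. There is no cost to minimize there, and the rates are strictly inside the capacity region. In stochastic convex optimization with $\alpha$th moments, the complexity $1/\epsilon^{\alpha/(\alpha-1)}$ is classical and is attained by mirror descent \cite{ny,vural}. Recent works \cite{liu,fhl,liu2} show that unmodified gradient methods also converge under heavy tails. In particular, \cite{liu} gives optimal regret for online gradient descent on a bounded domain. Drift-plus-penalty is a stochastic subgradient method for the dual problem, so that bound applies if the queues are truncated, using a known bound on a multiplier. It does not apply to \eqref{eq:queue}, and Theorem \ref{thm:fail} shows that the resulting cost guarantee is false without truncation.

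Two further ideas are borrowed. The first is that the length of a convex descent trajectory is controlled by the width of its remaining part. This is due to Manselli and Pucci \cite{mp}, and is extended to self-contracted curves and proximal sequences in \cite{dddl}. Lemma \ref{lem:width} is a version of their argument. Here, the width is treated as a function of the starting point and serves as a Lyapunov function for the random queues. The second is the hiding of a change of mean in ever rarer events, used in Theorem \ref{thm:necessary}. This device is familiar from hypothesis testing with only first moments \cite{dp}.

\section{Assumptions and basic analysis}

\subsection{Integrability assumption}

Each set $\cY(\omega)$ is nonempty and compact. The sets depend measurably on $\omega$, and ties are broken by any measurable causal rule. Assume there are functions $G_0(\omega)$ and $G(\omega)$ with finite means such that:
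\[ |y_0|\le G_0(\omega),\qquad \norm g\le G(\omega)\qquad\forall (y_0,g)\in\cY(\omega) \]
Norms are Euclidean, and vector inequalities are entrywise. Write $G(t)=G(\omega(t))$. For $J>0$ define:
\begin{equation}\label{eq:m}
m(J)=\E\big[\min[G,G^2/J]\big]
\end{equation}
This function is nonincreasing, and it tends to $0$ as $J\to\infty$ by dominated convergence.

\subsection{The region of achievable averages}

Let $\cR$ be the closure of the set of vectors $\E[y(t)]$ produced by randomized rules that look only at $\omega(t)$. This set is compact and convex. Let $\cF_t$ be the history before slot $t$. It determines $Q(t)$ and is independent of $\omega(t)$. Given $\cF_t$, any algorithm acts as one of these rules. Hence $\E[y(t)|\cF_t]\in\cR$ and $\oy(t)\in\cR$. Drift-plus-penalty does at least as well as every such rule for each value of $\omega(t)$, so:
\begin{equation}\label{eq:greedy}
\E[Vy_0(t)+Q(t)\cdot g(t)\,|\,\cF_t]=\min_{(y_0,g)\in\cR}[Vy_0+Q(t)\cdot g]
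\end{equation}
As in \cite{book,simple}, the feasible levels and optimal values are determined by $\cR$:
\[ \cD=\{u: g\le u\mbox{ for some }(y_0,g)\in\cR\},\qquad p(u)=\min\{y_0:(y_0,g)\in\cR,\ g\le u\} \]
Indeed, all limit points of $\oy(t)$ lie in $\cR$, and each point of $\cR$ is the limit of $\oy(t)$ under some sequence of randomized rules. Thus $\cD$ is closed and convex, $p$ is bounded, convex and lower semicontinuous on $\cD$, and $p(0)=\yopt$.

\subsection{Sensitivity of the optimal value}

The performance bounds are stated in terms of numbers $\gamma\ge0$, $\delta\ge0$, $M>0$ and a vector $\mu\ge0$ such that:
\begin{equation}\label{eq:S}
\norm\mu\le M,\qquad -\gamma-\mu\cdot u\ \le\ p(u)-p(0)\ \le\ \delta+M\norm u\quad\forall u\in\cD
\end{equation}
The lower bound is equivalent to $y_0+\mu\cdot g\ge\yopt-\gamma$ on $\cR$. For $\gamma=0$ this is the Lagrange multiplier assumption of \cite{simple}.

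\begin{lem}\label{lem:S}
For every $\gamma>0$ and $\delta>\Gamma$ there are $\mu\ge0$ and $M>0$ that satisfy \eqref{eq:S}.
\end{lem}
\begin{IEEEproof}
Set $p=\infty$ outside $\cD$. Then $p$ is a closed proper convex function, so it is the supremum of its affine minorants. One of these has value at least $p(0)-\gamma$ at the origin. Call its slope $-\mu$. Since $p$ is bounded on $\R^K_+\subseteq\cD$, one has $\mu\ge0$. The upper bound holds near $0$ by \eqref{eq:jump}, and holds elsewhere for large $M$ because $p$ is bounded.
\end{IEEEproof}

One can take $\gamma=\delta=0$ under a Slater condition, since $0$ is then interior to $\cD$. The same is true if $\cR$ is a polytope, since $p$ is then a maximum of finitely many affine functions on $\cD$. Further, a convex function is upper semicontinuous on every polyhedral subset of its domain \cite[Theorem 10.2]{rock}. Hence $\Gamma=0$ whenever $\cD$ is a polyhedron, and in particular whenever $K=1$. Continuity does not imply that a multiplier exists, as is seen by minimizing $-x$ over $[0,1]$ subject to $x^2\le0$.

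For the rest of this section and in Section \ref{sec:time}, assume \eqref{eq:S}. The derivations take $\yopt=0$. This loses no generality, because subtracting a constant from $y_0$ changes no decision.

\subsection{A deterministic comparison map}

For $q\in\R^K_+$ define the convex functions:
\[ F_0(q)=-\min_{(y_0,g)\in\cR}[Vy_0+q\cdot g],\qquad F(q)=\max[F_0(q),V\gamma] \]
Inserting an optimal point of $\cR$ shows that $F_0\ge0$, so $F_0\le F\le F_0+V\gamma$. By \eqref{eq:S}, $F_0(V\mu)\le V\gamma$, and so $V\mu$ minimizes $F$. Since $\E[y(t)|\cF_t]\in\cR$, \eqref{eq:greedy} gives for all $z\in\R^K_+$:
\begin{equation}\label{eq:subgrad}
(Q(t)-z)\cdot\E[g(t)|\cF_t]\le F_0(z)-F_0(Q(t))\le F(z)-F(Q(t))+V\gamma
\end{equation}

For $x\in\R_+^K$, let $Px$ be the minimizer of $F(z)+\frac12\norm{z-x}^2$ over $z\in\R^K_+$. This is the \emph{proximal map} of $F$. Its optimality condition is:
\begin{equation}\label{eq:prox}
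(x-Px)\cdot(z-Px)\le F(z)-F(Px)\quad\forall z\in\R^K_+
\end{equation}
The standard consequences are that $\norm{Px-Pz}\le\norm{x-z}$, that $F(Px)\le F(x)$, that $P(V\mu)=V\mu$, and that:
\begin{equation}\label{eq:closer}
\norm{Px-z}\le\norm{x-z}\quad\mbox{whenever } F(z)\le F(Px)
\end{equation}

\subsection{Constraint satisfaction}

The squared norm of $Q(t)$ can have infinite mean. It is replaced by the Huber function:
\begin{equation}\label{eq:huber}
H_J(z)=\max_{0\le a\le1}\left[a\norm z-\frac{a^2J}{2}\right]=
\begin{cases}\norm z^2/(2J)&\mbox{if }\norm z\le J\\ \norm z-J/2&\mbox{otherwise}\end{cases}
\end{equation}
This function is convex and increases with $\norm z$. Its gradient $z/\max[J,\norm z]$ has norm at most $1$ and is $(1/J)$-Lipschitz. Further, \eqref{eq:queue} gives $\norm{Q(t+1)-r}\le\norm{Q(t)+g(t)-r}$ for every $r\in\R^K_+$. Therefore:
\begin{equation}\label{eq:step}
H_J(Q(t+1)-r)\le H_J(Q(t)-r)+\nabla H_J(Q(t)-r)\cdot g(t)+2\min[G(t),G(t)^2/J]
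\end{equation}

\begin{lem}\label{lem:drift}
Fix $J>0$ and put $\beta=2m(J)+V\gamma/J$. If $x\in\R^K_+$ is determined by $\cF_t$, then:
\[ \E[H_J(Q(t+1)-Px)\,|\,\cF_t]\le H_J(Q(t)-x)+\beta \]
\end{lem}
\begin{IEEEproof}
Put $z=Q(t)-Px$ and $v=x-Px$, so that $z-v=Q(t)-x$. Convexity gives $H_J(z)\le H_J(z-v)+\nabla H_J(z)\cdot v$. By \eqref{eq:step} with $r=Px$, the conditional expectation is at most:
\[ H_J(Q(t)-x)+\frac{z\cdot v+z\cdot\E[g(t)|\cF_t]}{\max[J,\norm z]}+2m(J) \]
By \eqref{eq:prox}, $z\cdot v\le F(Q(t))-F(Px)$. By \eqref{eq:subgrad}, $z\cdot\E[g(t)|\cF_t]\le F(Px)-F(Q(t))+V\gamma$. So the numerator is at most $V\gamma$.
\end{IEEEproof}

Apply the lemma on each slot with the fixed point $x=V\mu$, and use $\norm z-J\le H_J(z)\le\norm z$. For all $J>0$ and $t>0$ this gives:
\begin{equation}\label{eq:qbound}
\E\norm{Q(t)}\le 2V\norm\mu+J+t\left(2m(J)+V\gamma/J\right)
\end{equation}
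From \eqref{eq:queue} one has $Q_k(t)\ge\sum_{s<t}y_k(s)$, and hence:
\begin{equation}\label{eq:viol}
\oy_k(t)\le\E[Q_k(t)]/t\quad\forall k\in\{1,\ldots,K\}
\end{equation}
Taking $J=\sqrt t$ shows that $\E\norm{Q(t)}/t\to0$, uniformly over bounded ranges of $V$ and over tie-breaking rules. By Lemma \ref{lem:S}, the constraints \eqref{eq:p2} are thus met in every feasible problem. The difficulty lies entirely with the cost.

\section{Convergence time analysis}\label{sec:time}

The cost is bounded by splitting time into frames over which the queue vector stays in a ball of radius $J$. Over a long frame, the algorithm nearly solves a problem with slightly perturbed constraint levels, so \eqref{eq:S} controls its cost. The main task is to show that there are few frames, even though the queues need not stay in any bounded set.

\subsection{A width function}

\begin{lem}\label{lem:width}
There is a constant $A\ge1$, depending only on $K$, and a function $W:\R^K_+\to[0,\infty)$ such that:

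a) $W$ is $A$-Lipschitz and $W(V\mu)=0$.

b) $W(x)-W(P^jx)\ge\norm{x-P^jx}$ for all $x\in\R^K_+$ and all integers $j\ge0$.
\end{lem}
\begin{IEEEproof}
Put $\eta=1/\sqrt{K+1}$. Let $\cE$ be a finite set of unit vectors with $\cE=-\cE$, such that every unit vector is within $\eta/2$ of $\cE$. Define:
\[ W(x)=\frac4\eta\sum_{e\in\cE}\ \sup_{l\ge0}\ e\cdot P^lx \]
Since $P$ is nonexpansive and has a fixed point, $W$ is finite and is Lipschitz with constant $A=4|\cE|/\eta$. Pairing $e$ with $-e$ shows that $W\ge0$ and $W(V\mu)=0$. This proves (a).

For (b), write $x_l=P^lx$ and $a_l=x-x_l$, and suppose $a_j\ne0$. The values $F(x_l)$ are nonincreasing, so repeated use of \eqref{eq:closer} with $z=x_l$ gives $\norm{x_i-x_l}\le\norm{x-x_l}$ for $i\le l$. That is, $\norm{a_l-a_i}\le\norm{a_l}$. Consequently:
\[ a_i\cdot a_l\ge0,\qquad \norm{a_l}\ge\norm{a_j}/2\qquad\forall i,l\ge j \]
By Carath\'eodory's theorem, each point in the convex hull of $\{a_l/\norm{a_l}:l\ge j\}$ is a convex combination of $K+1$ of these unit vectors. Their inner products are nonnegative, so the squared norm of the point is at least the sum of the squared weights, which is at least $\eta^2$. Let $w$ be the point of least norm in the closed convex hull. Then $\norm w\ge\eta$ and $w\cdot a_l/\norm{a_l}\ge\norm w^2$ for all $l\ge j$. Choose $e\in\cE$ within $\eta/2$ of $w/\norm w$. It follows that:
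\[ e\cdot x-e\cdot x_l\ge\eta\norm{a_l}/2\ge\eta\norm{a_j}/4\quad\forall l\ge j \]
When $x$ is replaced by $x_j$, the supremum for this $e$ therefore falls by at least $\eta\norm{a_j}/4$. No other supremum increases.
\end{IEEEproof}

\subsection{Counting the frames}

Fix a horizon $t>0$ and set:
\begin{equation}\label{eq:J}
J=4AMV
\end{equation}
Let $\tau_0=0$. Let $\tau_{i+1}$ be the first time $s>\tau_i$ with $\norm{Q(s)-Q(\tau_i)}\ge J$, or $t$ if that is smaller. \emph{Frame $i$} consists of the slots $\tau_i\le s<\tau_{i+1}$, and has length $\ell_i=\tau_{i+1}-\tau_i$. Let $N$ be the number of indices $i\ge1$ with $\tau_i<t$. The nonempty frames are $0,\ldots,N$, and the queue vector moves by at least $J$ over each frame $i<N$. The index of the frame containing slot $s$ is determined by $\cF_s$.

\begin{lem}\label{lem:count}
With $\beta$ as in Lemma \ref{lem:drift}, $J\,\E[N]\le16A^2\beta t$.
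\end{lem}
\begin{IEEEproof}
Let $d_i=Q(\tau_{i+1})-P^{\ell_i}Q(\tau_i)$. On a slot $s$ of frame $i$, apply Lemma \ref{lem:drift} with $x=P^{s-\tau_i}Q(\tau_i)$. The increments telescope within each frame, starting from $H_J(0)=0$. Summing over $s<t$ gives:
\begin{equation}\label{eq:errors}
\E\left[\sum_{i=0}^N H_J(d_i)\right]\le\beta t
\end{equation}
For $i<N$ one has $\norm{Q(\tau_i)-P^{\ell_i}Q(\tau_i)}\ge J-\norm{d_i}$. By Lemma \ref{lem:width}:
\[ W(Q(\tau_{i+1}))-W(Q(\tau_i))\le-J+2A\norm{d_i}\le-J/2+4A^2H_J(d_i) \]
where the last step uses $a=1/(2A)$ in \eqref{eq:huber}. Sum over $i<N$, and use $W\ge0$ and $W(0)\le AV\norm\mu\le J/4$, to get:
\[ NJ/2\le J/4+4A^2\sum_{i=0}^NH_J(d_i) \]
If $N\ge1$, this implies $NJ/4\le4A^2\sum_iH_J(d_i)$. The same is trivially true if $N=0$. Now apply \eqref{eq:errors}.
\end{IEEEproof}

\subsection{The cost of one frame}

Let $\E_i$ denote expectation given $\cF_{\tau_i}$. Put $\chi_0=0$ and $\chi_i=1$ for $i\ge1$. In this subsection, sums over $s$ run over the slots of frame $i$.

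\begin{lem}\label{lem:frame}
On the event $\{\tau_i<t\}$, with $n=\E_i[\ell_i]$:
\[ \E_i\sum_s y_0(s)\le\delta n+6K\left(M+\frac JV\right)\big(J\chi_i+n\,m(J)\big) \]
\end{lem}
\begin{IEEEproof}
Write $q=Q(\tau_i)$ and $(\hat y_0,\hat g)=\frac1n\E_i\sum_sy(s)$. Membership of $s$ in the frame is determined by $\cF_s$. Hence $(\hat y_0,\hat g)$ is an average of vectors $\E[y(s)|\cF_s]$, and lies in $\cR$. For the same reason:
\begin{equation}\label{eq:wald}
\E_i\sum_s\min[G(s),G(s)^2/J]=n\,m(J)
\end{equation}
If $i=0$, put $r=u=0$. If $i\ge1$, define $r$ and $u$ by:
\[ (r_k,u_k)=\begin{cases}(q_k,\ \hat g_k)&\mbox{if }q_k\ge J\\ (0,\ \max[\hat g_k,0])&\mbox{if }q_k<J\end{cases} \]
In both cases $r$ and $u$ are determined by $\cF_{\tau_i}$, and:
\begin{equation}\label{eq:ru}
u\in\cD,\qquad r\cdot(u-\hat g)=0,\qquad\norm{q-r}^2\le KJ^2\chi_i
\end{equation}

The first step is to show that $u$ is small. Suppose $i\ge1$, and let $s^*$ be the last slot of the frame. By \eqref{eq:queue}:
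\[ \sum_{s<s^*}y_k(s)\le Q_k(s^*)-q_k \]
Equality holds if $q_k\ge J$, because queue $k$ is then positive on all slots of the frame. The right side has magnitude less than $J$. Also, $|y_k(s^*)|\le G(s^*)\le J+\sum_s\min[G(s),G(s)^2/J]$. By \eqref{eq:wald}, the quantity $2J+n\,m(J)$ bounds $n\hat g_k$ for all $k$, and bounds $n|\hat g_k|$ when $q_k\ge J$. So for all $i\ge0$:
\begin{equation}\label{eq:usmall}
n\norm u\le\sqrt K\,\big(2J\chi_i+n\,m(J)\big)
\end{equation}

Next, put $J'=2\sqrt KJ$. On all slots of the frame $\norm{Q(s)-r}\le J'$, so $\nabla H_{J'}(Q(s)-r)=(Q(s)-r)/J'$. Sum \eqref{eq:step} over the frame with $J'$ in place of $J$, and drop the nonnegative final value of $H_{J'}$. Since $J'\ge J$, \eqref{eq:wald} gives:
\begin{equation}\label{eq:local}
-\E_i\sum_s(Q(s)-r)\cdot g(s)\le\tfrac12\norm{q-r}^2+2J'n\,m(J)
\end{equation}

Finally, since $Q(s)\ge0$ and $u\in\cD$, the minimum in \eqref{eq:greedy} on slot $s$ is at most $Vp(u)+Q(s)\cdot u$. Summing over the frame yields:
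\begin{align*}
Vn(\hat y_0-p(u))&\le\E_i\sum_sQ(s)\cdot(u-g(s))\\
&=\E_i\sum_s(Q(s)-r)\cdot(u-g(s))\\
&\le J'n\norm u+\tfrac12KJ^2\chi_i+2J'n\,m(J)
\end{align*}
where the equality uses \eqref{eq:ru} and the last line uses \eqref{eq:local}. Substituting $p(u)\le\delta+M\norm u$ and \eqref{eq:usmall} proves the lemma.
\end{IEEEproof}

\subsection{Bounding the objective}

Take expectations in Lemma \ref{lem:frame} and sum over $i$. The frame lengths add to $t$, and exactly $N$ nonempty frames have $\chi_i=1$. By \eqref{eq:J} and Lemma \ref{lem:count}:
\begin{equation}\label{eq:total}
\oy_0(t)\le\delta+6K(1+4A)M\left(16A^2\beta+m(J)\right),\qquad M\beta=2Mm(J)+\frac{\gamma}{4A}
\end{equation}
This gives the main performance bound.

\begin{thm}\label{thm:main}
There is a constant $C_K$, depending only on $K$, such that \eqref{eq:S} implies for all $V>0$ and $t>0$:
\begin{equation}\label{eq:main}
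\oy_0(t)\le\yopt+\delta+C_K\Big(\gamma+\E\big[\min[MG,\ G^2/V]\big]\Big)
\end{equation}
Consequently, in every feasible problem the algorithm satisfies \eqref{eq:p2} for all $V$, and:
\begin{equation}\label{eq:limit}
\limsup_{V\to\infty}\ \sup_{t>0}\ \oy_0(t)\le\yopt+\Gamma
\end{equation}
In particular, the algorithm is asymptotically optimal if $\Gamma=0$.
\end{thm}
\begin{IEEEproof}
Since $J\ge MV$, one has $Mm(J)\le Mm(MV)=\E[\min[MG,G^2/V]]$. So \eqref{eq:main} follows from \eqref{eq:total}. The constraints were treated after \eqref{eq:viol}. For \eqref{eq:limit}, fix $\gamma>0$ and $\delta>\Gamma$, and take $M$ from Lemma \ref{lem:S}. Let $V\to\infty$, and then let $\gamma\downarrow0$ and $\delta\downarrow\Gamma$.
\end{IEEEproof}

The constant from this proof is of size $2^{O(K\log(K+1))}$, because of the set $\cE$. No claim is made that this dependence on $K$ is necessary.

\subsection{Convergence time under power tails}

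Suppose there are constants $b>0$, $h>0$, $\alpha\in(1,2)$ and $\theta\in(0,1]$ such that:
\begin{align}
\Pr[G>x]&\le bx^{-\alpha}\quad\forall x>0\label{eq:tail}\\
p(u)-p(0)&\le h\norm u^\theta\quad\forall u\in\cD\label{eq:holder}
\end{align}
Condition \eqref{eq:tail} holds if $\E[G^\alpha]\le b$. It implies:
\begin{equation}\label{eq:mtail}
m(J)=\int_0^J\frac{2x}J\Pr[G>x]\,dx+\int_J^\infty\Pr[G>x]\,dx=O(J^{1-\alpha})
\end{equation}

\begin{thm}\label{thm:time}
Suppose \eqref{eq:tail} and \eqref{eq:holder} hold and a Lagrange multiplier $\mu$ exists. Fix $\epsilon\in(0,1]$, define $\kappa$ by \eqref{eq:kappa}, and set $V=1/\epsilon^{1+\kappa}$. Then drift-plus-penalty gives an $O(\epsilon)$ approximation with convergence time $1/\epsilon^{2+\kappa}$. The implied constants depend only on $K,b,h,\alpha$ and $\norm\mu$.
\end{thm}
\begin{IEEEproof}
Comparing $\norm u$ with $\epsilon^{1/\theta}$ shows that $\norm u^\theta\le\epsilon+\epsilon^{1-1/\theta}\norm u$. So \eqref{eq:S} holds with $\gamma=0$, $\delta=h\epsilon$ and $M=(h+\norm\mu)\epsilon^{1-1/\theta}$. Note that $V^{1-\alpha}=\epsilon^{\alpha-1+(2-\alpha)/\theta}\le\epsilon$. By \eqref{eq:main} and \eqref{eq:mtail}, for all $t>0$:
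\[ \oy_0(t)-\yopt\le h\epsilon+O(M^{2-\alpha}V^{1-\alpha})=O(\epsilon) \]
By \eqref{eq:viol}, and \eqref{eq:qbound} with $J=V$, one has $\oy_k(t)\le(2\norm\mu+1)V/t+O(V^{1-\alpha})$. This is $O(\epsilon)$ for $t\ge V/\epsilon$.
\end{IEEEproof}

\section{Necessity of continuity}

Fix any compact convex set $\cS\subseteq\R^{K+1}$ that contains a point with $g\le0$. Let $\cD$, $p$, $\yopt$ and $\Gamma$ be those of the region $\cS$. Consider the \emph{additive system} with $\omega\in\R^K$ and:
\[ \cY(\omega)=\cS+(0,\omega) \]
Its region is $\cS+(0,\E[\omega])$. So all zero-mean distributions give $\cR=\cS$.

\begin{thm}\label{thm:necessary}
There is an integrable zero-mean distribution for $\omega$ under which drift-plus-penalty has:
\begin{equation}\label{eq:bad}
\limsup_{t\to\infty}\oy_0(t)\ge\yopt+\Gamma
\end{equation}
for every $V>0$. Hence the algorithm is asymptotically optimal in all systems with region $\cS$ if and only if $\Gamma=0$.
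\end{thm}
\begin{IEEEproof}
Choose $u_n\in\cD$ with $\norm{u_n}\le2^{-n}$ and $p(u_n)\to\yopt+\Gamma$. Let $I_1,I_2,\ldots$ be independent Bernoulli variables, with means $\pi_j>0$ to be chosen. Define:
\[ \omega^{(n)}=-u_1+\sum_{j<n}\frac{I_j}{\pi_j}(u_j-u_{j+1}),\qquad\omega=\lim_{n\to\infty}\omega^{(n)} \]
The series converges absolutely in $L^1$ and almost surely. The vector $\omega^{(n)}$ is bounded with mean $-u_n$, and $\E[\omega]=0$.

Put $t_0=0$. Suppose $\pi_j$ and $t_j$ have been chosen for $j<n$, which fixes the distribution of $\omega^{(n)}$. The system driven by $\omega^{(n)}$ has region $\cS-(0,u_n)$, and is feasible because $u_n\in\cD$. By \eqref{eq:qbound} and \eqref{eq:viol}, there are numbers $\eta_t\to0$ such that, in this system, $\oy_k(t)\le\eta_t$ for all $k\ge1$ and all $V\le n$. Since $\oy(t)+(0,u_n)\in\cS$:
\[ \oy_0(t)\ge p\big(u_n+\eta_t(1,\ldots,1)\big) \]
By lower semicontinuity, there is a time $t_n>t_{n-1}$ with $\oy_0(t_n)\ge p(u_n)-1/n$ for all $V\le n$. Set $\pi_n=2^{-n}/t_n$. This completes the construction.

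Now drive the two systems by i.i.d.\ copies of the pair $(\omega,\omega^{(n)})$. Their inputs agree on the first $t_n$ slots except with probability at most $t_n\sum_{j\ge n}\pi_j\le2^{1-n}$. The cost is bounded on $\cS$. So under $\omega$, for each fixed $V$ and all $n\ge V$:
\[ \oy_0(t_n)\ge p(u_n)-1/n-O(2^{-n}) \]
This proves \eqref{eq:bad}. The last assertion follows with Theorem \ref{thm:main}.
\end{IEEEproof}

The proof uses only the fact that the algorithm meets the constraints. Consider any sequence of algorithms that are not told the distribution, each of which satisfies \eqref{eq:p2} whenever the input is bounded and the problem is feasible. Choosing $t_n$ to work for the first $n$ of them gives one distribution under which all of them obey \eqref{eq:bad}. Thus, with only first moments, no such family improves on \eqref{eq:limit}.

\section{Necessity of finite variance}\label{sec:server}

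The input in Theorem \ref{thm:necessary} can have extremely heavy tails. This section shows that failure can begin as soon as the variance is infinite.

\subsection{A server with an activation cost}

Let $K=2$, and let $\xi(t)$ be i.i.d., integrable, and symmetric about $0$. On each slot a server is either off, or on at a speed $x\in[0,1]$:
\begin{equation}\label{eq:server}
(y_0,y_1,y_2)=\begin{cases}(0,\ \xi,\ 0)&\mbox{if off}\\ (1,\ \xi-x,\ x^2/2)&\mbox{if on at speed }x\end{cases}
\end{equation}
Here $\xi$ is arriving work minus background service, and $x^2/2$ is energy use beyond the budget. Let $x(t)$ be the speed, with $x(t)=0$ when the server is off.

Staying off is feasible. So $\yopt=0$, and $\mu=0$ is a Lagrange multiplier. If $\xi$ has finite variance, the results of \cite{simple} apply. On the other hand, a random speed $X$ with $\E[X]\ge x>0$ and $\E[X^2]\le x^2$ must equal $x$. Hence $p(-x,x^2/2)=1$ for all $x\in(0,1]$, and $\Gamma=1$.

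Drift-plus-penalty compares $0$ with the minimum of $V-Q_1x+Q_2x^2/2$ over $x\in[0,1]$. Testing $x=\sqrt{2V/Q_2}$ shows that:
\begin{equation}\label{eq:on}
Q_2(t)\ge2V\ \mbox{ and }\ Q_1(t)>\sqrt{2VQ_2(t)}\quad\Longrightarrow\quad y_0(t)=1
\end{equation}
Further, $x(s)\le Q_1(s)/Q_2(s)$ whenever $Q_2(s)>0$, because lowering a larger speed to this value improves the decision. So if $Q_2(s)\ge n\ge 2$, then $Q_1(s+1)\ge(1-1/n)Q_1(s)+\xi(s)$. Iterating, and using $Q_1\ge0$, gives for integers $2\le n\le t$:
\begin{equation}\label{eq:memory}
\min_{t-n\le s<t}Q_2(s)\ge n\quad\Longrightarrow\quad Q_1(t)\ge\max_{0\le l\le n}\sum_{j=0}^{l-1}(1-1/n)^j\xi(t-1-j)
\end{equation}
All weights in \eqref{eq:memory} lie in $[1/e,1]$.

These facts explain the failure. When $Q_2\approx n$, the first queue remembers about $n$ slots of input, and the server turns on once that queue exceeds $\sqrt{2Vn}$. Finite variance fluctuations have order $\sqrt n$, so a large $V$ keeps the server off. Infinite variance fluctuations eventually exceed every multiple of $\sqrt n$.

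\subsection{Performance with infinite variance}

\begin{lem}\label{lem:spread}
Let $\xi_0,\xi_1,\ldots$ be i.i.d.\ and symmetric with $\E[\xi_0^2]=\infty$. Put $Z_n=\max_{0\le l\le n}\sum_{j<l}(1-1/n)^j\xi_j$. Then $Z_n/\sqrt n\to\infty$ in probability.
\end{lem}
\begin{IEEEproof}
Fix integers $I\ge1$ and $R\ge4$, and let $n\ge R^I$. For $0\le i\le I$ define:
\[ l_i=R^i\lfloor n/R^I\rfloor,\qquad v_i=\sum_{j<l_i}\xi_j^2,\qquad S_i=\sum_{j<l_i}(1-1/n)^j\xi_j \]
Exchangeability gives $\E[v_{i-1}/v_i]\le1/R$, with $0/0$ read as $0$. So with probability at least $1-I/\sqrt R$, one has $v_{i-1}\le v_i/\sqrt R$ for all $1\le i\le I$. Condition on magnitudes $|\xi_j|$ for which this holds. The signs are then independent and uniform.

The increments $S_i-S_{i-1}$ are conditionally independent and symmetric, with variances $\sigma_i^2\ge(v_i-v_{i-1})/e^2\ge v_i/16$ and fourth moments at most $3\sigma_i^4$. By the Paley--Zygmund inequality, each increment is at least $\sigma_i/2\ge\sqrt{v_i}/8$ with probability at least $3/32$. By Chebyshev's inequality, $|S_{i-1}|>\sqrt{v_i}/16$ has probability at most $256/\sqrt R$. Removing the conditioning gives:
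\[ \Pr\left[Z_n\ge\sqrt{v_0}/16\right]\ge1-(29/32)^I-257I/\sqrt R \]
For fixed $I$ and $R$, the law of large numbers gives $v_0/n\to\infty$. Let $n\to\infty$, then $R\to\infty$, and then $I\to\infty$.
\end{IEEEproof}

\begin{thm}\label{thm:fail}
In the system \eqref{eq:server}, let $\xi$ have any symmetric integrable distribution with infinite variance. Then for every $V>0$, drift-plus-penalty has $\lim_{t\to\infty}\E[y_0(t)]=1$. Hence $\oy_0(t)\to1$, although $\yopt=0$ and a Lagrange multiplier exists.
\end{thm}
\begin{IEEEproof}
The queue $Q_2$ is nondecreasing, with increments at most $1/2$. Since $\xi$ is unbounded above and $Q_1(s+1)\ge\xi(s)-1$, one has $\limsup_sQ_1(s)=\infty$ almost surely. Whenever $Q_1>V+Q_2$, the server runs at speed $1$ and $Q_2$ increases by $1/2$. If $Q_2$ stayed bounded, this would occur infinitely often. Therefore $Q_2(s)\to\infty$ almost surely.

Fix $t\ge1$. Let $\sigma$ be the first time $s$ with $Q_2(s)\ge t-s$, and put $n=t-\sigma$. Then $\sigma$ is a stopping time and $1\le\sigma\le t$. For each fixed integer $a$, $Q_2(t-a)\ge a$ for all large $t$. So $n\to\infty$ almost surely as $t\to\infty$. Since $Q_2(\sigma-1)<n+1$, whenever $n\ge3$ one has:
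\[ n\le Q_2(s)\le\tfrac32(n+1)\le2n\quad\forall s\in\{\sigma,\ldots,t\} \]
Given $\cF_\sigma$, the number $n$ is known and $\xi(\sigma),\ldots,\xi(t-1)$ are i.i.d.\ with their original distribution. By \eqref{eq:on} and \eqref{eq:memory}, whenever $n\ge\max[3,2V]$:
\[ \Pr[y_0(t)=1\,|\,\cF_\sigma]\ge\psi(n),\qquad\mbox{where }\psi(j)=\Pr\big[Z_j>2\sqrt{Vj}\big] \]
By Lemma \ref{lem:spread}, $\psi(j)\to1$. Bounded convergence completes the proof.
\end{IEEEproof}

\section{Tightness of the convergence time}

Fix $\alpha\in(1,2)$ and $\theta\in(0,1]$. Let $\omega=(\xi,\zeta)$, where $\xi$ and $\zeta$ are independent and symmetric, with $\Pr[|\xi|>s]=\Pr[|\zeta|>s]=s^{-\alpha}$ for $s\ge1$. The controller chooses $x\in[0,1]$ and $z\in\{0,1\}$, and:
\begin{equation}\label{eq:hard}
y_0=x^\theta+z,\qquad y_1=\xi-x,\qquad y_2=\zeta+x^2/2,\qquad y_3=1-z
\end{equation}
Then \eqref{eq:tail} holds, $\yopt=1$, and $(0,0,1)$ is a Lagrange multiplier. If some rule meets the levels $u$, Jensen's inequality shows that the constant choice $x=\max[-u_1,0]$, $z=1$ meets them too. So \eqref{eq:holder} holds with $h=1$, and Theorem \ref{thm:time} applies.

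The algorithm chooses $x(t)$ from $Q_1(t),Q_2(t)$ and chooses $z(t)$ from $Q_3(t)$. The implication \eqref{eq:memory} remains valid, since $x^\theta$ is increasing. The next proof uses the following inequality for independent symmetric variables $X_j$ and $a>0$ \cite[Section V.5]{feller}:
\begin{equation}\label{eq:feller}
\Pr\Big[\sum_jX_j>a\Big]\ge\tfrac14\Pr\big[\max_j|X_j|>a\big]
\end{equation}

\begin{lem}\label{lem:speed}
Put $\nu=\theta(\alpha-1)/\alpha^2$. There are constants $c>0$ and $t_0$, independent of $V$, such that in the system \eqref{eq:hard}:
\[ \E[x(t)^\theta]\ge c\,t^{-\nu}\quad\mbox{whenever }t\ge t_0\mbox{ and }V\le c\,t^{\nu(1+\kappa)} \]
\end{lem}
\begin{IEEEproof}
Put $n=\lceil t^{1/\alpha}\rceil$ and $\rho=n^{1/\alpha}$, and take $t$ large enough that $2\le n\le t/2$. Consider the three independent events:
\[ \sum_{s<t-n}\zeta(s)>2n,\qquad \min_{0\le l\le n}\sum_{j<l}\zeta(t-n+j)\ge-n,\qquad\sum_{j<n}(1-1/n)^j\xi(t-1-j)>\frac\rho3 \]
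By \eqref{eq:feller} and $(2n)^\alpha\le16t$, the first has probability at least $\frac14(1-e^{-1/32})$. The probability of the second tends to $1$ by the strong law of large numbers. By \eqref{eq:feller}, the third has probability at least $\frac14(1-(1-1/n)^n)\ge1/8$. So for large $t$ they occur together with probability at least $2c_1$, for a constant $c_1>0$. Since $Q_2(s)\ge\sum_{j<s}\zeta(j)$, \eqref{eq:memory} then gives $Q_1(t)\ge\rho/3$.

The first two queues run drift-plus-penalty for the cost $x^\theta$, and that problem has multiplier $0$. Applying \eqref{eq:qbound} to it with $J=n$ gives $\E[Q_2(t)]\le n+O(tn^{1-\alpha})=O(n)$, uniformly in $V$. By Markov's inequality, there is a constant $C\ge1$ such that, with probability at least $c_1$:
\begin{equation}\label{eq:good}
Q_1(t)\ge\rho/3,\qquad Q_2(t)\le Cn
\end{equation}
The speed $x(t)$ minimizes $\phi(x)=Vx^\theta-Q_1(t)x+Q_2(t)x^2/2$. Put $a=\rho/(6Cn)\le1$. Under \eqref{eq:good}, for all $x\in[0,a/2]$:
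\[ \phi(a)-\phi(x)\le Va^\theta-\frac{\rho a}6+\frac{Cna^2}2=Va^\theta-\frac{\rho a}{12} \]
If $V<\rho a^{1-\theta}/12$, this forces $x(t)>a/2$, and so $\E[x(t)^\theta]\ge c_1(a/2)^\theta$. Finally, $a^\theta=\Theta(t^{-\nu})$ and $\rho a^{1-\theta}=\Theta(t^{\nu(1+\kappa)})$.
\end{IEEEproof}

\begin{thm}\label{thm:tight}
For the system \eqref{eq:hard} there are constants $c'>0$ and $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and let $T$ be a positive integer. If drift-plus-penalty, with any $V>0$, satisfies $\oy_0(t)\le\yopt+\epsilon$ and $\oy_k(t)\le\epsilon$ for all $k\ge1$ and all $t\ge T$, then $T\ge c'/\epsilon^{2+\kappa}$.
\end{thm}
\begin{IEEEproof}
The algorithm chooses $z(t)=0$ as long as $Q_3(t)<V$. So $T\oy_3(T)\ge\min[T,V]$, which for $\epsilon<1$ implies $T\ge V/\epsilon$. Also, $x^\theta=y_0+y_3-1$, and so:
\begin{equation}\label{eq:small}
\frac1t\sum_{j<t}\E[x(j)^\theta]\le2\epsilon\quad\forall t\ge T
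\end{equation}
With $c$ from Lemma \ref{lem:speed}, let $s$ be the largest integer with $c(2s)^{-\nu}>4\epsilon$. For small $\epsilon$ one has $s\ge t_0$ and $s=\Theta(\epsilon^{-1/\nu})$. If $V>c\,s^{\nu(1+\kappa)}$, then $T\ge V/\epsilon=\Omega(1/\epsilon^{2+\kappa})$. Otherwise, Lemma \ref{lem:speed} applies on slots $s,\ldots,2s-1$, and the inequality in \eqref{eq:small} fails at $t=2s$. Then $T>2s$. This suffices, because:
\[ 2+\kappa\le\frac{\alpha}{\theta(\alpha-1)}\le\frac1\nu \]
\end{IEEEproof}

\section{Comparison with other algorithms}\label{sec:power}

The two arguments in this section are adaptations of standard ones. They show how much of the exponent \eqref{eq:kappa} is caused by the algorithm.

\subsection{Power weights}

Suppose $\E[G^\alpha]<\infty$ for a known $\alpha\in(1,2)$, and suppose a multiplier $\mu$ exists. In the spirit of \cite{markakis,vural}, keep the queues \eqref{eq:queue} but minimize $Vy_0(t)+\sum_kQ_k(t)^{\alpha-1}y_k(t)$. Put $L(t)=\frac1\alpha\sum_kQ_k(t)^\alpha$ and $B=2K\E[G^\alpha]$. For $q\ge0$ one has $|q+y|^\alpha\le q^\alpha+\alpha q^{\alpha-1}y+2|y|^\alpha$. Comparing each decision with an optimal point of $\cR$ and summing gives:
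\[ \E[L(t)]+Vt\,\oy_0(t)\le Bt+Vt\,\yopt \]
Thus $\oy_0(t)\le\yopt+B/V$. As in \cite{simple}, the multiplier and \eqref{eq:viol} give $t(\yopt-\oy_0(t))\le\mu\cdot\E[Q(t)]$. So $X=\max_k\E[Q_k(t)]$ satisfies $X^\alpha/\alpha\le Bt+VX\sum_k\mu_k$, and hence:
\[ X=O\big(t^{1/\alpha}+V^{1/(\alpha-1)}\big) \]
With $V=1/\epsilon$, this is an $O(\epsilon)$ approximation with convergence time $1/\epsilon^{\alpha/(\alpha-1)}$, whether or not $p$ is continuous.

\subsection{A lower bound for all algorithms}

Fix $\epsilon\in(0,1/16]$, and put $\lambda=8\epsilon$ and $\pi=\lambda^{\alpha/(\alpha-1)}$. Let $K=1$, $x\in[0,1]$, $y_0=x+\max[x-\lambda,0]$ and $y_1=\omega-x$. Under a first distribution, $\omega=0$. Under a second, $\omega=\lambda/\pi$ with probability $\pi$, and $\omega=0$ otherwise. Both have $\E[\omega^\alpha]\le1$ and Slater slack at least $1/2$. The optimal values are $0$ and $\lambda$.

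Suppose one algorithm has cost and constraint errors at most $\epsilon$ at time $T$ under both distributions. The expected time average of $\min[x,\lambda]=2x-y_0$ is then at most $\epsilon$ under the first, and at least $14\epsilon-9\epsilon=5\epsilon$ under the second. These averages differ by at most $\lambda\pi T$, since the inputs differ with probability at most $\pi T$. Hence $T\ge1/(2\pi)=\Omega(1/\epsilon^{\alpha/(\alpha-1)})$.

For $\theta=1$ one has $2+\kappa=\alpha/(\alpha-1)$. In that case, which includes the Slater condition, unmodified drift-plus-penalty has the best worst-case order among algorithms that are not told the distribution.

\section{Conclusions}

With finite variance, feasibility alone makes drift-plus-penalty asymptotically optimal. With only a finite mean, its worst-case limiting excess cost equals the jump of the optimal value at the given constraint levels, and a Lagrange multiplier does not prevent this loss. When a multiplier exists and the optimal value is H\"older continuous, the worst-case convergence time has order $1/\epsilon^{2+\kappa}$, where $\kappa$ is set by the tail exponent and the H\"older exponent. The best dependence of the constants on the number of constraints remains open.

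\begin{thebibliography}{99}

\bibitem{book}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{simple}
M.~J. Neely. A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791, 2014.

\bibitem{markakis}
M.~G. Markakis, E.~Modiano, and J.~N. Tsitsiklis. Max-weight scheduling in queueing networks with heavy-tailed traffic. arXiv:1108.0370, 2011.

\bibitem{energy}
M.~J. Neely. Energy optimal control for time varying wireless networks. \emph{IEEE Transactions on Information Theory}, vol.~52, no.~7, pp.~2915--2934, 2006.

\bibitem{yll}
K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\bibitem{ny}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

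\bibitem{vural}
N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. \emph{Proc. Conference on Learning Theory}, 2022.

\bibitem{liu}
Z.~Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.

\bibitem{fhl}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan. Can SGD handle heavy-tailed noise? arXiv preprint, 2025.

\bibitem{liu2}
Z.~Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

\bibitem{mp}
P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geometriae Dedicata}, vol.~38, pp.~211--227, 1991.

\bibitem{dddl}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. arXiv:1211.3227, 2012.

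\bibitem{dp}
A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Annals of Statistics}, vol.~22, no.~1, pp.~106--117, 1994.

\bibitem{rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\end{thebibliography}
\end{document}
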